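\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem*{restated}{Theorem \ref{thm:sharp}}
\newtheorem*{remark}{Remark}
\newcommand{\TEL}{\mathrm{TEL}}
\newcommand{\SVF}{\mathrm{SVF}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Smallest Volume First under Burst Arrivals:\\ From Queue Lengths to a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smallest Volume First (SVF) schedules Large Language Model requests in order of the memory--time volume of their Key-Value caches. Suppose that all requests arrive together, output lengths are known, and no request needs more than a fraction $\alpha<1$ of the memory. Kong, Qi, Ye and Zhou proved that the total latency of SVF is then at most $1+\frac{2}{1-\alpha}$ times the optimum. We prove this theorem in full from one comparison of queue lengths: SVF has no more requests waiting at time $\frac{2}{1-\alpha}t$ than any schedule has unfinished at time $t$. The comparison takes one paragraph to prove, and the theorem is its integral. The argument uses the same elementary volume estimates as earlier proofs, but needs neither their sorted-volume lower bound on the optimum nor their waiting-time bound for individual requests. Under the same assumptions, a fractional form of the comparison improves the ratio to $\max\{\frac{2}{1-\alpha},\,1+\frac{4}{3(1-\alpha)}\}$, which tends to $7/3$ as $\alpha\to0$.
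\end{abstract}

\section{Introduction}

A Large Language Model (LLM) server decodes many requests at once, and each holds a Key-Value (KV) cache that grows by one entry per generated token. Memory therefore limits how many requests can run together, and the order of admission determines how long users wait. Jaillet et al.~\cite{jaillet} formulated this as a scheduling problem with a hard memory constraint.

Kong, Qi, Ye and Zhou~\cite{kong} analyzed the rule that admits requests in increasing order of \emph{volume}, the memory a request holds summed over its lifetime. Their main theorem~\cite[Theorem~3.2]{kong} concerns a burst of requests with known output lengths, each using at most a fraction $\alpha<1$ of the memory. It bounds the approximation ratio of this rule, Smallest Volume First (SVF), by $1+\frac{2}{1-\alpha}$. \emph{Appendix~\ref{app:related} reviews the related literature and the origin of each idea used here.}

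Their proof passes through an intermediate quantity, the double sum $\sum_j\sum_{i\le j}v_i$ of the sorted volumes. One half of the proof bounds the optimum from below by a multiple of this sum, by ordering the optimal completion times and applying the rearrangement inequality. The other half bounds the wait of each request from above, by following its predecessors and the head of the queue. Bao's later analysis~\cite{bao} keeps these two halves.

We show that the intermediate quantity is unnecessary. It is enough to stop SVF and a competing schedule at one moment each and count requests. In the setting above, we make two contributions.

\begin{itemize}
\item \textbf{A Direct Proof of the Worst-Case Bound:} A single counting statement (Proposition~\ref{prop:queue}) yields the ratio $1+\frac{2}{1-\alpha}$ for every $\alpha\in(0,1)$ and every burst size (Theorem~\ref{thm:main}). The complete proof is in Section~\ref{sec:burst} and relies on no outside result.

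\item \textbf{A Sharper Constant:} Counting partly processed requests fractionally lowers the ratio to $\max\{\frac{2}{1-\alpha},\,1+\frac{4}{3(1-\alpha)}\}$ (Theorem~\ref{thm:sharp}). This refinement is not needed for the first contribution.
\end{itemize}

We do not treat the 1-bit variant or the Poisson arrival results of~\cite{kong}.

\section{Method}

\subsection{Preliminaries}

\textbf{Requests.} Request $i$ has an integer prompt length $s_i\ge0$ and a known integer output length $o_i\ge1$. It runs for $o_i$ consecutive steps and holds $s_i+r$ units of memory in the $r$-th of them.

\textbf{Peak and volume.} The peak of request $i$ is $p_i=s_i+o_i$. Its volume is
\begin{equation}\label{eq:vol}
v_i=\sum_{r=1}^{o_i}(s_i+r)=\frac{(p_i+s_i+1)\,o_i}{2}\ \ge\ \frac{p_io_i}{2}.
\end{equation}
For a set $A$ of requests, write $v(A)=\sum_{i\in A}v_i$.

\subsection{Algorithm}

\textbf{Smallest Volume First.} We use the rule analyzed in~\cite[Appendix~G.2]{kong}. Requests queue in nondecreasing order of volume, with ties broken arbitrarily. At each time $0,1,2,\dots$ there is an admission \emph{round}. The first waiting request is admitted if it and all running requests can run to completion without exceeding the memory capacity. This is repeated until the queue is empty or a request is \emph{refused}, which ends the round. The \emph{batch} of the round is the set of requests that run in the step following it.

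\section{Theoretical Guarantees}

\subsection{Problem Formulation}

There are $n$ requests, all present at time $0$, and the memory capacity is $M$. We assume that $p_i\le\alpha M$ for every $i$, where $0<\alpha<1$, and we put
\[
c=\frac{2}{1-\alpha}.
\]
Step $u=1,2,\dots$ occupies the time interval $(u-1,u]$. A schedule gives each request an integer start time $W_i\ge0$, which is also its wait, and the request completes at time $C_i=W_i+o_i$. The schedule is \emph{feasible} if the running requests hold at most $M$ units of memory in every step. Its total end-to-end latency is $\TEL=\sum_iC_i$, and $\OPT$ denotes a feasible schedule that minimizes $\TEL$. This is the burst model of~\cite{kong}.

From now on, $W_i$ and $C_i$ refer to SVF, and $C_i^*$ refers to a competing feasible schedule.

\subsection{Worst-Case Bounds under Burst Arrivals}
\label{sec:burst}

As long as SVF has a queue, it has admitted more than $M/c$ units of volume per step. No schedule completes more than $M$ units per step on average. Since SVF takes the smallest requests first, a lead in volume is also a lead in number.

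\begin{proposition}[Queue Domination]\label{prop:queue}
In the burst model with $p_i\le\alpha M$, every feasible schedule satisfies
\begin{equation}\label{eq:queue}
\#\{i: W_i>ct\}\ \le\ \#\{i: C_i^*>t\}\qquad\text{for all real }t\ge0.
\end{equation}
\end{proposition}

\begin{proof}
Let $A$ be the set of requests that SVF has admitted by time $ct$. We may assume that some request is still waiting, so each of the rounds $0,1,\dots,\lfloor ct\rfloor$ ended in a refusal. The batch of such a round has total peak above $(1-\alpha)M$, since otherwise the refused request would fit even with every request at its peak. There are more than $ct$ of these batches, they lie in $A$, and request $i$ belongs to at most $o_i$ of them. Hence, by~\eqref{eq:vol},
\begin{equation}\label{eq:lead}
v(A)\ \ge\ \frac12\sum_{i\in A}p_io_i\ >\ \frac12\,ct\,(1-\alpha)M\ =\ Mt.
\end{equation}
The requests that the competing schedule completes by time $t$ have total volume at most $Mt$. As $A$ consists of the $|A|$ smallest requests, there are fewer than $|A|$ of them. Taking complements gives~\eqref{eq:queue}.
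\end{proof}

\begin{theorem}[Worst-Case Bound of SVF; Kong et al.~\cite{kong}]\label{thm:main}
In the burst model with $p_i\le\alpha M$ and $0<\alpha<1$,
\[
\frac{\TEL(\SVF)}{\TEL(\OPT)}\ \le\ 1+\frac{2}{1-\alpha}.
\]
\end{theorem}

\begin{proof}
Apply~\eqref{eq:queue} to $\OPT$ and integrate over $t\ge0$ to get $\sum_iW_i/c\le\sum_iC_i^*$. Since $o_i\le C_i^*$, we have $\TEL(\SVF)=\sum_iW_i+\sum_io_i\le(c+1)\,\TEL(\OPT)$.
\end{proof}

\begin{remark}
The simplification is one of structure. The three elementary facts in the proof are all in~\cite{kong}: a refusal forces a large total peak, $p_io_i\le2v_i$, and a step supplies $M$ units of volume. What disappears is the apparatus that connected them. No request is singled out, so there are no predecessor sets and the head of the queue need not be tracked. The competing schedule is never sorted, so there is no rearrangement step and no double sum to match. The priority order is used once, in the statement that $A$ consists of the smallest requests.
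\end{remark}

Inequality~\eqref{eq:queue} holds at every time, so it controls other objectives as well.

\begin{corollary}[Other norms]
In the same model, $\|C\|_q\le(1+c)\|C^*\|_q$ for every feasible schedule and every $q\in[1,\infty]$.
\end{corollary}

\begin{proof}
Let $t$ be the $k$-th smallest of the $C_i^*$. By~\eqref{eq:queue}, the $k$-th smallest of the $W_i$ is at most $ct$. Thus $\|W\|_q\le c\|C^*\|_q$, and $\|C\|_q\le\|W\|_q+\|o\|_q\le(c+1)\|C^*\|_q$.
\end{proof}

\subsection{A Sharper Bound from Fractional Queues}

The right side of~\eqref{eq:queue} counts a nearly finished request as a whole one. Counting only its unprocessed part gives a better constant.

\begin{theorem}[Sharper Worst-Case Bound of SVF]\label{thm:sharp}
In the burst model with $p_i\le\alpha M$ and $0<\alpha<1$,
\[
\frac{\TEL(\SVF)}{\TEL(\OPT)}\ \le\ \max\Big\{\frac{2}{1-\alpha},\ 1+\frac{4}{3(1-\alpha)}\Big\}.
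\]
\end{theorem}

\begin{proof}[Proof Sketch]
Inequality~\eqref{eq:lead} implies~\eqref{eq:queue} even when each request on the right is weighted by the fraction of its volume that remains. After a fraction $x$ of its running time, a request has consumed at least a fraction $x^2$ of its volume. Integration now gives $\sum_iW_i\le c\sum_i(C_i^*-o_i/3)$, and the saving offsets at least two thirds of the term $\sum_io_i$. Appendix~\ref{app:sharp} gives the full proof.
\end{proof}

\begin{table}[h]
\centering
\caption{The two upper bounds on the approximation ratio, rounded to two decimals.}
\begin{tabular}{lcccccc}
\toprule
$\alpha$ & $1/2$ & $1/4$ & $1/10$ & $1/20$ & $1/100$ & $\to0$\\
\midrule
Theorem~\ref{thm:main} & 5.00 & 3.67 & 3.22 & 3.11 & 3.02 & $\to3$\\
Theorem~\ref{thm:sharp} & 4.00 & 2.78 & 2.48 & 2.40 & 2.35 & $\to7/3$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
Bao~\cite[Theorem~4.2]{bao} obtains the smaller limit $2-\frac{4}{L+3}$ in a restricted regime: output lengths are at most a fixed $L$, $\alpha\to0$, and $n/B\to\infty$, where $B$ is the largest number of requests whose first steps fit in memory together. Theorem~\ref{thm:sharp} needs no condition on $L$ or $n$. For no $\alpha$ is the worst-case ratio below $2$ (Appendix~\ref{app:lower}).
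\end{remark}

\section{Conclusion}

For bursts with known output lengths and peaks at most $\alpha M$, the guarantee for SVF is the integral of one inequality between queue lengths. The fractional form of that inequality places the limit of the worst-case ratio, as $\alpha\to0$, between $2$ and $7/3$. We have not determined its exact value.

\begin{thebibliography}{99}
\bibitem{jaillet} P.~Jaillet, J.~Jiang, K.~Mellou, M.~Molinaro, C.~Podimata, and Z.~Zhou. Online scheduling for LLM inference with KV cache constraints. arXiv:2502.07115, 2025.

\bibitem{kong} L.~Kong, Q.~Qi, Y.~Ye, and Z.~Zhou. Geometry-aware online scheduling for LLM serving: From theoretical bound to system practice. arXiv:2606.22327, 2026.

\bibitem{bao} J.~Bao. Time asymmetry, clairvoyance, and the fundamental limits of optimal LLM scheduling. arXiv:2612.35423, 2026.

\bibitem{wang} M.~Wang, Y.~Ye, and Z.~Zhou. LLM serving optimization with variable prefill and decode lengths. arXiv:2508.06133, 2025.

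\bibitem{fyz} Y.~Feng, Z.~Yang, and Y.~Zhang. Competitive non-clairvoyant KV-cache scheduling for LLM inference. arXiv:2601.22996, 2026.

\bibitem{flyz} Y.~Feng, S.~Liu, Z.~Yang, and Y.~Zhang. General non-clairvoyant KV-cache scheduling via regime-aware routing. arXiv:2607.09248, 2026.

\bibitem{im} S.~Im, M.~Naghshnejad, and M.~Singhal. Scheduling jobs with non-uniform demands on multiple servers without interruption. In \emph{IEEE INFOCOM}, 2016.

\bibitem{cohen} I.~R. Cohen, I.~Cohen, and I.~Zaks. Weighted completion time minimization for capacitated parallel machines. arXiv:2105.00440, 2021.

\bibitem{schrage} L.~Schrage. A proof of the optimality of the shortest remaining processing time discipline. \emph{Operations Research}, 16(3):687--690, 1968.

\bibitem{eei} W.~L. Eastman, S.~Even, and I.~M. Isaacs. Bounds for the optimal scheduling of $n$ jobs on $m$ processors. \emph{Management Science}, 11(2):268--279, 1964.

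\bibitem{goemans} M.~X. Goemans. Improved approximation algorithms for scheduling with release dates. In \emph{ACM--SIAM SODA}, 1997.
\end{thebibliography}

\appendix

\section{Related Works}
\label{app:related}

\textbf{Scheduling under KV-cache constraints.} The model is due to Jaillet et al.~\cite{jaillet}. Wang et al.~\cite{wang} obtained the constant $48$ for heterogeneous prompts when memory is large. Feng, Yang and Zhang~\cite{fyz} bounded the optimum through memory--time area and introduced staggered schedules. Theorem~\ref{thm:main} is due to Kong et al.~\cite{kong}, whose Proposition~3.1 and Lemma~G.2 are the two halves described in the introduction. Concurrently, Feng et al.~\cite{flyz} obtained the ratio $3+o(1)$ for large memory, using the same sorted-volume lower bound.

The closest argument to ours is that of Bao~\cite[Appendix~K]{bao}. It adapts the waiting-time lemma of~\cite{kong} and bounds the $k$-th completion time of any schedule through the $k$ smallest volumes, which also gives percentile guarantees. The last step of Proposition~\ref{prop:queue} uses the same observation about the smallest volumes, but applies it once, to the set that SVF has admitted.

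\textbf{Classical foundations.} For jobs with constant demand, SVF was analyzed by Im et al.~\cite{im}. Cohen et al.~\cite{cohen} proved the ratio $1+\frac{1}{1-\alpha}$ for its weighted version, again from a per-job waiting bound and a single-machine lower bound. The observation that a waiting job forces utilization at least $1-\alpha$ appears in both papers. Comparing the numbers of unfinished jobs at each time is a classical method, familiar from the optimality of shortest remaining processing time~\cite{schrage}. A time-dilated comparison of this kind, at doubling times and for a different algorithm, is in the appendix of~\cite{cohen}. The integral of the remaining fraction used for Theorem~\ref{thm:sharp} is the mean busy time of Goemans~\cite{goemans}. Our saving of $o_i/3$ is the analogue, for growing jobs, of the half processing time in the bound of Eastman et al.~\cite{eei}.

\section{Detailed Proofs for the Sharper Bound}

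\subsection{Proof of Theorem~\ref{thm:sharp}}
\label{app:sharp}

\begin{restated}[Restated]
In the burst model with $p_i\le\alpha M$ and $c=\frac{2}{1-\alpha}$, we have $\TEL(\SVF)\le\max\{c,\,1+\tfrac{2c}{3}\}\,\TEL(\OPT)$.
\end{restated}

\begin{proof}
Let $f_i(t)\in[0,1]$ be the fraction of $v_i$ that $\OPT$ has consumed by time $t$, interpolated linearly within each step. Feasibility gives $\sum_iv_if_i(t)\le Mt$.

\textbf{Step 1: Fractional queue domination.} We claim that, for all $t\ge0$,
\begin{equation}\label{eq:frac}
\#\{i:W_i>ct\}\ \le\ \sum_i\bigl(1-f_i(t)\bigr).
\end{equation}
Assume that the left side is positive, and let $A=\{i:W_i\le ct\}$. By~\eqref{eq:lead}, $v(A)>Mt$, so $A$ is nonempty. Put $\lambda=\max_{i\in A}v_i>0$. The numbers $v_i-\lambda$ and $f_i(t)-\mathbf 1_A(i)$ are both nonpositive for $i\in A$ and both nonnegative for $i\notin A$. Their products therefore have a nonnegative sum, which says that
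\[
\lambda\Bigl(\sum_if_i(t)-|A|\Bigr)\ \le\ \sum_iv_if_i(t)-v(A)\ <\ 0.
\]
Hence $\sum_if_i(t)<|A|$, and~\eqref{eq:frac} follows.

\textbf{Step 2: Progress of one request.} Let $b_i=C_i^*-o_i$ be the start time of request $i$ in $\OPT$. For integers $0\le r\le o_i$,
\[
f_i(b_i+r)=\frac{r\,(2s_i+1+r)}{o_i\,(2s_i+1+o_i)}\ \ge\ \frac{r^2}{o_i^2}.
\]
The function $f_i$ is linear between consecutive integers and $r^2$ is convex, so $f_i(b_i+r)\ge r^2/o_i^2$ for all real $r\in[0,o_i]$. Therefore
\[
\int_0^\infty\bigl(1-f_i(t)\bigr)\,dt\ \le\ b_i+\frac{2o_i}{3}\ =\ C_i^*-\frac{o_i}{3}.
\]

\textbf{Step 3: The ratio.} Integrating~\eqref{eq:frac} gives $\sum_iW_i\le c\sum_i(C_i^*-o_i/3)$, so
\[
\TEL(\SVF)\ \le\ c\,\TEL(\OPT)+\Bigl(1-\frac c3\Bigr)\sum_io_i.
\]
If $c\ge3$, the last term is nonpositive and the ratio is at most $c$. If $c<3$, then $\sum_io_i\le\TEL(\OPT)$ shows that the ratio is at most $1+2c/3$.
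\end{proof}

\subsection{The Ratio Cannot Be Below Two}
\label{app:lower}

This example follows the staggering idea of~\cite{fyz}, and its value is that of~\cite[Theorem~4.1]{bao}. Fix $\alpha$ and an integer $L\ge1$. Take $n$ identical requests with $s_i=1$ and $o_i=L$, so that the peak is $p=L+1$ and the volume is $v=L(L+3)/2$. Let $M=gv$, where $g$ is a multiple of $p$ large enough that $p\le\alpha M$.

SVF admits $M/p$ requests at time $0$. They fill the memory in step $L$, so nothing more is admitted before time $L$, when the pattern repeats. Thus $\TEL(\SVF)\sim n^2Lp/(2M)$ as $n\to\infty$. Starting $g$ requests at every integer time instead uses at most $gv=M$ memory per step, and has total latency asymptotic to $n^2v/(2M)$. The worst-case ratio is therefore at least $Lp/v=2-\frac{4}{L+3}$ for every $L$, and so at least $2$.

\end{document}
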